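\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,stmaryrd,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dsb}[1]{\llbracket #1\rrbracket}
\newcommand{\Vs}{\mathbf{V}}
\newcommand{\zs}{\mathbf{z}}
\newcommand{\vg}{\bm{\gamma}}
\newcommand{\hg}{\widehat{\bm{\gamma}}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\textup{\texttt{AR-UCB}}}

\title{Autoregressive Bandits: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an autoregressive bandit, each reward is a noisy affine function of the previous $k$ rewards, with coefficients selected by the current action. \citet{bacchiocchi2024} introduced this model and the algorithm \alg, for which they stated a regret bound of order $\Ot\big((k+1)^{3/2}\sqrt{nT}/(1-\Gamma)^2\big)$, with $n$ actions, horizon $T$, and stability index $\Gamma<1$. In this work, we give a short, self-contained proof of that bound for the same algorithm. The idea is to square the regret recursion before solving it. The dynamics are then handled by a one-line induction, and the estimation error by Markov's inequality at a fixed round. Squaring first also saves a factor $\sqrt{k+1}$, which is needed to reach the exponent $3/2$ and is left unaccounted for in the original proof.
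\end{abstract}

\section{INTRODUCTION}

When rewards follow an autoregressive process controlled by the learner, a poor action has two costs: ($i$) it lowers the current reward, and ($ii$) it lowers the later rewards that are built on the current one. \citet{bacchiocchi2024} formalized this problem as \emph{Autoregressive Bandits} (ARBs). Their main result (their Theorem~5) bounds the regret of the optimistic algorithm \alg. Its proof first expands the regret into impulse responses, so as to compare it with the \emph{sum} of the one-step losses. It then bounds this sum through the \emph{sum of squares}, using a time-uniform self-normalized inequality, a high-probability bound on the states, and the elliptic potential lemma. The stop at the plain sum turns out to be both unnecessary and costly.

\medskip\noindent\textbf{Original Contribution}~~~We go from the regret to the sum of squares directly. After recalling the setting (Section~\ref{sec:setting}) and the algorithm (Section~\ref{sec:algorithm}), we show by induction that the squared loss in reward at each round is controlled by a discounted sum of squared one-step losses. This leads to the bound of \citet{bacchiocchi2024}, with explicit constants and in a slightly stronger form (Section~\ref{sec:regret}). The origin of each ingredient is discussed in Section~\ref{sec:related}. The whole proof is in Appendix~\ref{apx:proofs}, and it invokes no result from the bandit literature.

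\section{PROBLEM FORMULATION}\label{sec:setting}

In this section, we recall the ARB model and fix the notation.\footnote{We write $\dsb{n}=\{1,\dots,n\}$ and $\|\mathbf{v}\|_{\mathbf{A}}^2=\mathbf{v}^\top\mathbf{A}\mathbf{v}$. The symbol $\Ot$ hides constants and logarithmic factors.}

\medskip\noindent\textbf{Setting}~~~Fix an order $k\ge0$, and let $d\coloneqq k+1$. Each action $a\in\dsb{n}$ has an unknown parameter vector $\vg(a)=(\gamma_0(a),\dots,\gamma_k(a))^\top\in\mathbb{R}^d$. Starting from $x_t=0$ for $t\le0$, playing $a_t$ at round $t\ge1$ produces the reward
\begin{equation}\label{eq:model}
x_t=\inner{\vg(a_t)}{\zs_{t-1}}+\xi_t,\qquad \zs_{t-1}\coloneqq(1,x_{t-1},\dots,x_{t-k})^\top .
\end{equation}
As in the original analysis, the noise sequence does not depend on the policy. It is conditionally $\sigma^2$-subgaussian: $\E[e^{u\xi_t}\mid\xi_1,\dots,\xi_{t-1}]\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb{R}$.

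\medskip\noindent\textbf{Assumptions}~~~We work throughout under the hypotheses of \citet{bacchiocchi2024}.

\begin{ass}\label{ass:all}
The coefficients are:
\begin{enumerate}[label=\alph*.,noitemsep,topsep=2pt]
\item non-negative: $\gamma_i(a)\ge0$ for all $i$ and $a$;
\item stable: $\Gamma\coloneqq\max_a\sum_{i=1}^k\gamma_i(a)<1$;
\item bounded: $m\coloneqq\max_a\gamma_0(a)<\infty$.
\end{enumerate}
\end{ass}

\noindent\textbf{Policies and Regret}~~~A policy $\bm{\pi}$ selects $a_t$ as a function of the earlier actions and rewards. Hence $a_t$ and $\zs_{t-1}$ are determined by $\xi_1,\dots,\xi_{t-1}$. Let $a_t^*$ and $x_t^*$ be the actions and rewards of a policy that maximizes the expected total reward over $T$ rounds, run on the same noise. The (policy) regret of $\bm{\pi}$ is
\[
R(\bm{\pi},T)\coloneqq\E\Big[\sum_{t=1}^T r_t\Big],\qquad r_t\coloneqq x_t^*-x_t .
\]

\section{AUTOREGRESSIVE UPPER CONFIDENCE BOUND}\label{sec:algorithm}

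In this section, we recall \alg, which we analyze without modification. Given $\lambda>0$ and $\delta\in(0,1)$, it keeps one Ridge estimate per action:
\[
\Vs_t(a)\coloneqq\lambda\mathbf{I}_d+\sum_{s\le t:\,a_s=a}\zs_{s-1}\zs_{s-1}^\top,
\qquad
\hg_t(a)\coloneqq\Vs_t(a)^{-1}\sum_{s\le t:\,a_s=a}x_s\zs_{s-1}.
\]
Its exploration coefficients are
\[
\beta_t(a)\coloneqq\sqrt{\lambda(m^2+1)}+\sigma\sqrt{2\log(n/\delta)+\ell_t(a)},
\qquad
\ell_t(a)\coloneqq\log\det\big(\Vs_t(a)/\lambda\big).
\]
At round $t$, breaking ties by a fixed rule, it plays an action $a_t$ that maximizes
\[
\mathrm{UCB}_t(a)\coloneqq\inner{\hg_{t-1}(a)}{\zs_{t-1}}+\beta_{t-1}(a)\,\|\zs_{t-1}\|_{\Vs_{t-1}(a)^{-1}} .
\]

\section{REGRET ANALYSIS}\label{sec:regret}

In this section, we state a concentration inequality for a single round (Section~\ref{sec:conc}), a deterministic comparison of two trajectories (Section~\ref{sec:decomp}), and the resulting regret bound (Section~\ref{sec:bound}). All three are proved in Appendix~\ref{apx:proofs}.

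\subsection{Concentration Inequality at a Fixed Round}\label{sec:conc}

We never need the confidence bounds to hold at all rounds simultaneously. It is enough that they fail at few rounds on average, so the following fixed-round statement suffices.

\begin{lemma}[Fixed-Round Concentration]\label{lem:conc}
For each $t\ge0$ and each $a\in\dsb{n}$,
\[
\mathbb{P}\Big(\|\hg_t(a)-\vg(a)\|_{\Vs_t(a)}>\beta_t(a)\Big)\le\frac{\delta}{n}.
\]
\end{lemma}

The proof is a Gaussian integral followed by Markov's inequality. It uses no stopping time or maximal inequality.

\subsection{Regret Decomposition}\label{sec:decomp}

We measure the one-step loss by the \emph{gap} to the best action at the learner's own state:
\[
g_t\coloneqq\max_{a\in\dsb{n}}\inner{\vg(a)-\vg(a_t)}{\zs_{t-1}}\ \ge0 .
\]
The next lemma is the key step.

\begin{lemma}[Squared Gaps to Policy Regret]\label{lem:square}
Let $(x_t)$ and $(x_t^*)$ be generated through Equation~\eqref{eq:model} by any two action sequences $(a_t)$ and $(a_t^*)$, with the same noise values. Then
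\[
\sum_{t=1}^T(x_t^*-x_t)\le\frac{1}{1-\Gamma}\sqrt{dT\sum_{t=1}^Tg_t^2}.
\]
\end{lemma}

We make two comments. First, nothing about the optimal policy is used. On the contrary, the greedy policy has $g_t=0$, so the lemma shows that it is optimal for every realization of the noise. Under Assumption~\ref{ass:all}, this recovers Theorem~1 of \citet{bacchiocchi2024} without dynamic programming.

Second, the memory costs only $\sqrt{d}$. The original route pays $1+\Gamma k/(1-\Gamma)$ to reach the sum of the one-step losses, and then applies the Cauchy--Schwarz inequality. Each of these steps can be tight, but the first is tight for a single spike and the second for a constant sequence. Squaring first avoids paying for both.

\subsection{Regret Bound}\label{sec:bound}

We can now state the main result.

\begin{thr}\label{thr:main}
Let $\delta=(2T)^{-1}$ and $\lambda>0$, and define
\[
b\coloneqq\frac{m+2\sigma\sqrt{\log(2T)}}{1-\Gamma},
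\qquad
\iota\coloneqq\log(2nT)+\log\Big(1+\frac{T(1+kb^2)}{\lambda}\Big).
\]
Under Assumption~\ref{ass:all}, for every $T\ge1$,
\begin{equation}\label{eq:explicit}
R(\alg,T)\le\frac{2(k+1)\sqrt{nT\iota}}{1-\Gamma}\Big(b+2\sigma\sqrt{(k+1)\iota}+\sqrt{2\lambda(m^2+1)}\Big).
\end{equation}
In particular, counting the bias $\sqrt{\lambda(m^2+1)}$ as $\Ot(m+\sigma\sqrt{k+1})$, as \citet{bacchiocchi2024} do,
\begin{equation}\label{eq:order}
R(\alg,T)\le\Ot\bigg(\frac{(m+\sigma)(k+1)^{3/2}\sqrt{nT}}{(1-\Gamma)^2}\bigg).
\end{equation}
\end{thr}

Equation~\eqref{eq:order} is their Theorem~5. Equation~\eqref{eq:explicit} is slightly stronger, because the factors $(k+1)^{3/2}$ and $(1-\Gamma)^{-2}$ occur in different terms. The convention on the bias is valid when $\lambda$ is a constant and $m+\sigma$ is bounded away from zero. It is also valid at every scale $m+\sigma>0$ if $\lambda=(m+\sigma)^2/(m^2+1)$, a choice that uses only quantities known to the algorithm. Appendix~\ref{apx:bias} shows that Equation~\eqref{eq:order} needs some such convention, whereas Equation~\eqref{eq:explicit} needs none.

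\begin{remark}[Comparison with the Original Proof]
We keep the one-step recursion for $r_t$, the induction that bounds the rewards, optimism, and the telescoping of determinants. The expansion into impulse responses becomes the single line~\eqref{eq:induction}. The time-uniform inequality, applied along the random times at which an action is played, becomes Markov's inequality. The high-probability event for the states, the optimistic parameter vectors, and the worst-case allocation of pulls among actions are not needed. Instead, we prove one inequality that holds on every trajectory, Equation~\eqref{eq:pathwise}, and pass to expectations at the end.
\end{remark}

\begin{remark}[The Exponent of $k+1$]
The original proof bounds the sum of the one-step losses by $\Ot\big(\max\{C_1,\beta_{T-1}\}\sqrt{n(k+1)T}\big)$, in its notation. Its estimates of $C_1$ and $\beta_{T-1}$ both grow like $\sqrt{k}$, and this factor is omitted when they are substituted. Carrying it through gives $(k+1)^2$. Theorem~\ref{thr:main} confirms that the stated exponent $3/2$ is nevertheless valid.
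\end{remark}

\section{RELATED WORKS}\label{sec:related}

In this section, we review the closest results and credit the techniques that we borrow.

\medskip\noindent\textbf{Autoregressive Bandits}~~~The model, the algorithm, the bound~\eqref{eq:order}, and the recursion~\eqref{eq:recursion} are due to \citet{bacchiocchi2024}. We know of no other proof of their bound. \citet{charniauski2024} study \alg{} empirically in nearly unstable and unstable environments. \citet{chen2023} consider a different model, whose autoregressive dynamics are not controlled by the learner.

\medskip\noindent\textbf{Linear Bandits}~~~Bounding the squared gaps of an optimistic algorithm by a telescoping log-determinant is standard \citep{dani2008,abbasi2011}. Lemma~\ref{lem:conc} is not new either: it is a fixed-round form of the confidence ellipsoid of \citet{abbasi2011}, which rests on the method of mixtures \citep{pena2009}. We prove it by integrating the exponentiated squared loss over the parameter, an approach found in \citet{flynn2023} and \citet{kirschner2025}.

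\medskip\noindent\textbf{Stability of Non-Linear Systems}~~~The closest precedent for Lemma~\ref{lem:square} is the work of \citet{boffi2021}, who couple two trajectories through the noise and bound the control regret by squared prediction errors. Their reduction costs a factor $(1-q)^{-1}$ when perturbations decay at rate $q$. In ARBs one can take $q=\Gamma^{1/d}$, the usual rate in discrete Halanay inequalities \citep[see, e.g.,][Lemma~3.1 of the arXiv version]{feyzmahdavian2023}, but $(1-q)^{-1}$ then grows linearly in $d$. Our contribution is to apply the Halanay comparison to the \emph{squared} recursion, where it costs only $\big((1-q)(1-\Gamma)\big)^{-1/2}$.

\section{CONCLUSIONS}

We gave a short proof of the regret bound of \alg. Optimism controls squared gaps, and convexity lets squares pass through the autoregressive recursion. Working with squares throughout therefore shortens the analysis and yields the stated dependence on $k$. We do not address whether the dependence on $k$ and $\Gamma$ in Equation~\eqref{eq:explicit} is optimal.

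\appendix

\section{OMITTED PROOFS}\label{apx:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc}}]
Drop $t$ and $a$ from the notation, and let $D\coloneqq\|\vg-\hg\|_{\Vs}^2-\lambda\|\vg\|_2^2$. Since $\|\vg\|_2^2\le m^2+1$, it suffices to show that $D\le\sigma^2(2\log(n/\delta)+\ell)$ with probability at least $1-\delta/n$.

The Ridge objective $\lambda\|\vt\|_2^2+\sum_{s\le t:\,a_s=a}(x_s-\inner{\vt}{\zs_{s-1}})^2$ equals $\|\vt-\hg\|_{\Vs}^2$ plus a term that does not depend on $\vt$. Subtracting its value at $\vt$ from its value at $\vg$ gives
\[
D-\|\vt-\hg\|_{\Vs}^2=-\lambda\|\vt\|_2^2+\sum_{s=1}^t(2u_s\xi_s-u_s^2),
\qquad
u_s\coloneqq\inner{\vt-\vg}{\zs_{s-1}}\mathbf{1}_{\{a_s=a\}}.
\]
If $\sigma=0$, the noise vanishes and $\vt=\hg$ gives $D\le0$. Otherwise, fix $\vt\in\mathbb{R}^d$. As $u_s$ is determined by $\xi_1,\dots,\xi_{s-1}$, each factor $\exp\big((2u_s\xi_s-u_s^2)/(2\sigma^2)\big)$ has conditional mean at most $1$. Hence
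\[
\E\exp\Big(\frac{D-\|\vt-\hg\|_{\Vs}^2}{2\sigma^2}\Big)\le\exp\Big(-\frac{\lambda\|\vt\|_2^2}{2\sigma^2}\Big).
\]
Integrate over $\vt$, using Tonelli's theorem. Up to the common factor $(2\pi\sigma^2)^{d/2}$, the Gaussian integrals on the two sides are $(\det\Vs)^{-1/2}$ and $\lambda^{-d/2}$. Thus $\E\exp\big(D/(2\sigma^2)-\ell/2\big)\le1$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:square}}]
The noise cancels in $r_t=x_t^*-x_t$, leaving
\begin{equation}\label{eq:recursion}
r_t=\sum_{i=1}^k\gamma_i(a_t^*)\,r_{t-i}+\inner{\vg(a_t^*)-\vg(a_t)}{\zs_{t-1}} .
\end{equation}
By Assumption~\ref{ass:all}, the positive part $p_t\coloneqq\max\{r_t,0\}$ therefore satisfies $p_t\le\Gamma p_{t-j}+g_t$, where $j\in\dsb{d}$ is chosen to maximize $p_{t-j}$.

Let $q\coloneqq\Gamma^{1/d}$, and define $S_t\coloneqq qS_{t-1}+g_t^2$, with $S_t\coloneqq0$ for $t\le0$. We claim that $(1-\Gamma)p_t^2\le S_t$. Both sides vanish for $t\le0$. For $t\ge1$,
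\begin{equation}\label{eq:induction}
(1-\Gamma)p_t^2
\overset{\text{(a)}}{\le}\Gamma(1-\Gamma)p_{t-j}^2+g_t^2
\overset{\text{(b)}}{\le}q^jS_{t-j}+g_t^2
\overset{\text{(c)}}{\le}qS_{t-1}+g_t^2=S_t .
\end{equation}
Here (a) is the convexity bound $(\Gamma p+g)^2\le\Gamma p^2+g^2/(1-\Gamma)$, (b) uses the inductive hypothesis and $\Gamma=q^d\le q^j$, and (c) uses $qS_{s-1}\le S_s$ for all $s$.

Summing the definition of $S_t$ gives $(1-q)\sum_{t=1}^TS_t\le\sum_{t=1}^Tg_t^2$. Since $1-\Gamma=1-q^d\le d(1-q)$, the claim yields
\[
\sum_{t=1}^Tp_t^2\le\frac{d}{(1-\Gamma)^2}\sum_{t=1}^Tg_t^2 .
\]
Finally, $\sum_tr_t\le\sqrt{T\sum_tp_t^2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thr:main}}]
We bound $\sum_tg_t^2$ on every trajectory, and then take expectations.

\medskip\noindent\emph{Pathwise bound.} Define the random variables
\begin{gather*}
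B\coloneqq\frac{m+\max_{t\in\dsb{T}}|\xi_t|}{1-\Gamma},
\qquad
\Lambda\coloneqq d\log\Big(1+\frac{T(1+kB^2)}{\lambda}\Big),\\
\beta\coloneqq\sqrt{\lambda(m^2+1)}+\sigma\sqrt{2\log(2nT)+\Lambda}.
\end{gather*}
If $|x_s|\le B$ for all $s<t$, then $|\inner{\vg(a)}{\zs_{t-1}}|\le m+\Gamma B\le B-|\xi_t|$ for every $a$. By induction, $|x_t|\le B$ and $g_t\le2B$ for all $t\in\dsb{T}$. For $t\le T$, the eigenvalues of $\Vs_t(a)$ are thus at most $\lambda+T(1+kB^2)$, so $\ell_t(a)\le\Lambda$ and $\beta_t(a)\le\beta$.

Call a round $t\in\dsb{T}$ \emph{bad} if $\|\hg_{t-1}(a)-\vg(a)\|_{\Vs_{t-1}(a)}>\beta_{t-1}(a)$ for some $a$, and let $N$ be the number of bad rounds. Write $w_t\coloneqq\|\zs_{t-1}\|_{\Vs_{t-1}(a_t)^{-1}}$. If $t$ is not bad, the Cauchy--Schwarz inequality and the choice of $a_t$ give
\[
\max_a\inner{\vg(a)}{\zs_{t-1}}\le\max_a\mathrm{UCB}_t(a)=\mathrm{UCB}_t(a_t)\le\inner{\vg(a_t)}{\zs_{t-1}}+2\beta w_t .
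\]
So $g_t^2\le4\beta^2w_t^2$. Adding $g_t^2w_t^2\le4B^2w_t^2$ and dividing by $1+w_t^2$, we get
\[
g_t^2\le4(B^2+\beta^2)\frac{w_t^2}{1+w_t^2}\le4(B^2+\beta^2)\log(1+w_t^2).
\]
The rank-one update at round $t$ multiplies $\det\Vs_{t-1}(a_t)$ by $1+w_t^2$ and leaves the other matrices unchanged. Hence $\sum_{t=1}^T\log(1+w_t^2)=\sum_a\ell_T(a)\le n\Lambda$. Using $g_t^2\le4B^2$ in the bad rounds, we obtain
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^Tg_t^2\le4(B^2+\beta^2)(n\Lambda+N).
\end{equation}

\medskip\noindent\emph{Expectations.} Lemma~\ref{lem:square}, Equation~\eqref{eq:pathwise}, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:last}
R(\alg,T)\le\frac{2\sqrt{dT}}{1-\Gamma}\sqrt{\E[B^2+\beta^2]}\,\sqrt{\E[n\Lambda+N]} .
\end{equation}
By Lemma~\ref{lem:conc}, $\E N\le T\delta=1/2$. Next, $\E\max_t\xi_t^2\le4\sigma^2\log(2T)$. This is trivial if $\sigma=0$. Otherwise, with $G$ an independent standard Gaussian, it follows from
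\[
e^{\E\max_t\xi_t^2/(4\sigma^2)}\le\sum_{t=1}^T\E e^{\xi_t^2/(4\sigma^2)}=\sum_{t=1}^T\E e^{G\xi_t/(\sqrt2\sigma)}\le T\,\E e^{G^2/4}=\sqrt2\,T .
\]
Thus $\E B^2\le b^2$ by the triangle inequality in $L^2$, and $\E\Lambda\le d(\iota-\log(2nT))$ by Jensen's inequality. Since $1/2\le\log(2nT)\le\iota$, it follows that
\[
\E[n\Lambda+N]\le nd\iota,
\qquad
\E[B^2+\beta^2]\le b^2+4\sigma^2d\iota+2\lambda(m^2+1).
\]
Substituting into Equation~\eqref{eq:last} and using the subadditivity of the square root proves Equation~\eqref{eq:explicit}. Equation~\eqref{eq:order} follows because $\iota$ is logarithmic and each of the three terms in parentheses in Equation~\eqref{eq:explicit} is $\Ot\big((m+\sigma)\sqrt{k+1}/(1-\Gamma)\big)$.
\end{proof}

\section{DISCUSSION ON THE BIAS TERM}\label{apx:bias}

In this appendix, which the proof does not use, we show that the bias term cannot be dropped from Equation~\eqref{eq:explicit} when $\lambda$ is fixed and $m+\sigma\to0$. Take $n=2$, $k=0$, $\sigma=0$, $\lambda=1$, $\gamma_0(1)=m=T^{-1/2}$, and $\gamma_0(2)=0$. All exploration coefficients equal $\beta=\sqrt{m^2+1}\ge1$. Let $N_a$ be the total number of plays of action $a$.

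If $N_1\ge T/2$, comparing the two indices at the last play of action $1$ gives
\[
\frac{\beta}{\sqrt{1+N_2}}\le m+\frac{\beta}{\sqrt{N_1}}\le\frac{(1+\sqrt2)\beta}{\sqrt T},
\]
so $N_2\ge T/6-1$. If $N_1<T/2$, the same conclusion is immediate. The regret is therefore $mN_2\ge\sqrt{T}/6-1$, while $(m+\sigma)\sqrt{nT}=\sqrt2$. Hence no analysis can establish Equation~\eqref{eq:order} uniformly over all reward scales with $\lambda$ fixed. On this instance, Equation~\eqref{eq:explicit} is tight up to a logarithmic factor.

\end{document}
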